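\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Winf}{W_{2,\ell^\infty}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Unadjusted Langevin with Long-Range Interactions]{Unadjusted Langevin with Long-Range Interactions: The Limits of Delocalization of Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

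\begin{document}

\begin{abstract}
For Gaussian targets, and for strongly log-concave targets with sparse or weak interactions, the bias of the unadjusted Langevin algorithm in each coordinate is almost independent of the dimension $d$. We determine how far this \emph{delocalization of bias} extends to interactions that decay like $r^{-\nu}$ on an $n$-dimensional lattice. Up to logarithms, the worst-case bias at step size $h$ is $h$ if $\nu>n$, however strong the coupling, and $h\sqrt d$ if $\nu<n$, however weak. Electrostatic interactions between dipoles lie exactly at $\nu=n$. For these we show that the bias can grow like an intermediate power of $d$. In the plane the worst case is $h\,d^{(1-1/K)/2}$ up to logarithms, where $K^2$ is the dielectric contrast; here $1/K$ is the optimal H\"older exponent of planar elliptic equations. In three dimensions we find the exact exponent for three or more species of dipoles, and explicit polynomial upper and lower bounds otherwise. All bounds are non-asymptotic in $h$. Our examples are products of a dense Gaussian and a sparse log-concave density, so they also give a negative answer to a question of Chen, Cheng, Niles-Weed and Weare.
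\end{abstract}
\maketitle

\section{Introduction}
A probability density $\pi\propto\exp(-V)$ on $\bR^d$ is invariant for the Langevin diffusion
\begin{equation}\label{eq-LD}
\rd Y_t=-\nabla V(Y_t)\,\rd t+\sqrt2\,\rd B_t\,,
\end{equation}
where $B$ is a standard Brownian motion. Freezing the drift over time steps of length $h$ gives the unadjusted Langevin algorithm
\begin{equation}\label{eq-ULA}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt2\,(B_{(k+1)h}-B_{kh})\,.
\end{equation}
Its invariant law $\pi_h$ differs from $\pi$, and the difference is called the bias.

\subsection{Motivation}
The $W_2$ bias grows with $d$ even when the coordinates are independent. Chen, Cheng, Niles-Weed and Weare \cite{CCNW} showed that individual coordinates can behave much better. They introduced the metric
\[
\Winf(\pi_h,\pi)=\inf\big\{(\bE|X-Y|_\infty^2)^{1/2}:X\sim\pi_h,\ Y\sim\pi\big\}
\]
and proved that it grows only polylogarithmically in $d$ for Gaussian targets and for targets with suitably sparse interactions. This offers an explanation of why molecular simulations can use the same step size for small and large systems.

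Electrostatic forces are not sparse, and two questions left open in \cite{CCNW} bear on them. Does delocalization extend to long-range interactions that decay with distance \cite[Section 4]{CCNW}? Does it hold for a dense Gaussian multiplied by a sparse log-concave density \cite[Section 3]{CCNW}? A lattice of anharmonic dipoles is an instance of both: its Coulomb energy is a dense quadratic form with power-law decay, and the rest of its energy is a sum over sites. We answer both questions, and for this model we quantify how much of the effect survives.

\subsection{Literature review}
We work in the usual setting.
\begin{assumption}\label{as-convex}
$V\in C^2(\bR^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ everywhere, with $0<\alpha\le\beta<\infty$.
\end{assumption}
For $h\le1/\beta$ the chain \eqref{eq-ULA} contracts $W_2$ by a factor $1-\alpha h$ per step \cite{DM}. Its cost is therefore set by the largest $h$ for which the bias is acceptable. In this range of $h$, Pedrotti and Whalley \cite[Theorem 1]{PW} proved that
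\begin{equation}\label{eq-PW}
W_2(\pi_h,\pi)\le 6h\beta\sqrt{d/\alpha}\,.
\end{equation}

The $\Winf$ bounds of \cite{CCNW} have order $h\sqrt{\log d}$ for Gaussians and $\sqrt h\,(\log d)^{O(1)}$ for interaction graphs of polynomial growth. Lacker and Zhou \cite{LZ} proved dimension-free relative entropy bounds for the marginals of sparse models. They also treated weak interactions, for instance when the off-diagonal absolute row sums of $\nabla^2V$ are bounded by a constant less than $\alpha$. The sparse and weak cases were extended to kinetic samplers in \cite{CCNW2}, and related marginal bounds for graphical models appear in \cite{CLT}. These conditions exclude a strong interaction of infinite range. They also exclude a dipolar interaction of any fixed strength, whose row sums diverge logarithmically.

On the negative side, a rotated product measure can have bias of order $\sqrt d$ in one coordinate \cite[Example 1.4]{CCNW}. Chen, Pedrotti and Whalley \cite{CPW} found both dimension-free regimes and growing bias in ridge-separable models. These counterexamples are not subject to any spatial decay condition.

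We also draw on the regularity theory of divergence-form elliptic equations with measurable coefficients. In the plane, if the coefficient matrix is symmetric with eigenvalues in $[1/K,K]$, solutions are H\"older continuous with optimal exponent $1/K$ \cite{Morrey,PS}; an extremal example is due to Meyers \cite{Meyers}. For systems in higher dimensions, the corresponding tools are De Giorgi's example \cite{DG} and Koshelev's estimates in power-weighted $L^2$ spaces \cite{Koshelev}. Our radial profiles are adapted from these two examples, and Lemma \ref{lem-angle} is an inequality of Koshelev's type. We claim no novelty for these continuum ingredients. What we show is that their exponents govern the bias of the nonlinear Markov chain \eqref{eq-ULA}, from above and from below.

\subsection{Main results}
Our upper bounds are for $\Winf$. Our polynomial lower bounds hold already for the error in the mean of one coordinate,
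\[
\mb(V,h):=\big|\bE_{\pi_h}[p]-\bE_\pi[p]\big|_\infty\le\Winf(\pi_h,\pi)\,,
\]
where $p\in\bR^d$ denotes the state.

\subsubsection{A threshold in the decay rate}
Place the variables on an $n$-dimensional lattice, and suppose that Hessian entries between sites at distance $r$ are at most $Jr^{-\nu}$. For any fixed $\alpha<\beta$ and $J>0$, Theorem \ref{thm-power} gives the following worst-case $\Winf$ bias.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l}
decay & worst-case bias\\ \hline
$\nu>n$ & $h\sqrt{\log d}$, as for Gaussians\\
$\nu=n$ & between $h\,d^{c}$ and $h\,d^{1/2-c}$, for some $c>0$\\
$\nu<n$ & $h\sqrt d$ up to logarithms, as with no decay at all
\end{tabular}
\end{center}

\subsubsection{Dipolar interactions: an exact exponent}
The dipolar interaction has $\nu=n$. Our main theorem identifies its exponent.

\begin{theorem}[informal]
Consider a planar lattice of dipoles with Coulomb interactions and strongly convex on-site potentials. Suppose that the largest and smallest permitted values of the local permittivity have ratio $K^2>1$. Then, for every $h\le1/\beta$ and up to powers of $\log d$, the worst-case values of $\mb(V,h)$ and of $\Winf(\pi_h,\pi)$ are both
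\[
h\,d^{\frac12\left(1-\frac1K\right)}\,.
\]
\end{theorem}

Theorem \ref{thm-main} gives the precise statement and its three-dimensional version. The mechanism resembles a lightning rod. Discretization raises the variance of each dipole by an amount of order $h$. In an asymmetric well, this acts like an applied field of order $h$. A suitably arranged dielectric then focuses the fields of many distant sites onto one site.

The main difficulty is to show that nothing worse can happen. The Hessians along a trajectory are random and change at every step, so an estimate for a static elliptic equation does not suffice. We construct a norm in which \emph{every} admissible gradient step is a contraction, and which differs from the $\ell^\infty$ norm only by the static focusing factor and logarithms.

\subsection{Organization of this paper}
Section \ref{sec-dipolar} treats dipolar interactions and Section \ref{sec-power} treats general power laws. Section \ref{sec-conc} lists what remains open. The complete proofs are in Appendices \ref{app-coupling}--\ref{app-power}.

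\subsection{Notations}
The symbols $|\cdot|_2$ and $|\cdot|_\infty$ denote vector norms and the induced operator norms. We identify the torus $\Lambda=(\bZ/L\bZ)^n$ with $\bZ^n\cap(-L/2,L/2]^n$ and write $\dist$ for its periodic Euclidean distance, so that $|x|=\dist(x,0)$. Given a parameter $R\ge1$, we set $\jb{x}=(R^2+|x|^2)^{1/2}$. The constants $c,C>0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed model parameters, including $\alpha$ and $\beta$. They never depend on $L$, $d$, $R$ or $h$.

\section{Strongly Log-concave Distributions with Dipolar Interactions}\label{sec-dipolar}
We define the model in Section \ref{sec-model}, state the bounds in Section \ref{sec-bounds}, and illustrate them in Section \ref{sec-examples}.

\subsection{Lattice dipolar models}\label{sec-model}
Let $\nabla_j^+$ and $\nabla_j^-$ be the forward and backward differences on $\Lambda$. A dipole field $p:\Lambda\to\bR^n$ carries the charge $q=-\sum_j\nabla_j^-p_j$. Its periodic Coulomb energy is
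\[
\tfrac12\langle q,(-\Delta)^{-1}q\rangle=\tfrac12\langle p,\Pi p\rangle\,,
\]
where $\Pi$ is the orthogonal projection onto the gradient fields $\nabla^+u$. The kernel of $\Pi$ is $O(\dist(x,y)^{-n})$ by Lemma \ref{lem-kernel}. We allow $N\ge1$ species of dipoles, each with its own electric field. Thus $p_x\in\bR^{N\times n}$, the operator $\Pi$ acts on each row separately, and $d=NnL^n$.

\begin{assumption}\label{as-dipolar}
For fixed $0<a<b$ and $J>0$,
\[
V(p)=\sum_{x\in\Lambda}U_x(p_x)+\frac J2\langle p,\Pi p\rangle\,,\qquad U_x\in C^2,\quad aI\preceq\nabla^2U_x\preceq bI\,.
\]
\end{assumption}
Assumption \ref{as-convex} then holds with $\alpha=a$ and $\beta=b+J$. The local permittivity is $I+J(\nabla^2U_x)^{-1}$, and we measure its contrast by
\begin{equation}\label{eq-K}
K=\left(\frac{1+J/a}{1+J/b}\right)^{1/2}>1\,.
\end{equation}

\subsection{Bias bounds for unadjusted Langevin}\label{sec-bounds}
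Let $\gamma\in(0,1/2)$ be the unique solution of
\begin{equation}\label{eq-gamma}
\frac{\gamma(1-\gamma)}{1-2\gamma}=\frac{\sqrt{n-1}}{2n}\Big(K-\frac1K\Big)\,.
\end{equation}
For $n=2$ this is $\gamma=\frac12(1-1/K)$.

\begin{theorem}\label{thm-main}
Fix $n\in\{2,3\}$, $N\ge1$, $0<a<b$ and $J>0$. The following hold for all sufficiently large $L$.
\begin{enumerate}
\item[(i)] Every $V$ satisfying Assumption \ref{as-dipolar} has
\[
\Winf(\pi_h,\pi)\lesssim h\,d^{\gamma}(\log d)^{6}\qquad\text{for all }0<h\le1/\beta\,.
\]
\item[(ii)] If $n=2$, or if $n=3$ and $N\ge3$, then some $V$ satisfying Assumption \ref{as-dipolar} has
\[
\mb(V,h)\gtrsim h\,d^{\gamma}(\log d)^{-4}\qquad\text{for all }0<h\le1/\beta\,.
\]
\item[(iii)] If $n=3$ and $N\in\{1,2\}$, the conclusion of {\rm(ii)} holds with $\gamma$ replaced by the solution $\gamma'\in(0,1/3)$ of $(1-3\gamma')(1-\frac32\gamma')=K^{-2}$.
\end{enumerate}
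\end{theorem}

In case (ii), the largest step size that guarantees bias at most $\eta\le1$ throughout the class is therefore $\eta d^{-\gamma}$, up to logarithms.

Two general propositions reduce the theorem to deterministic questions about matrices. Both are proved in Appendix \ref{app-coupling}.

\begin{proposition}\label{prop-upper}
Let Assumption \ref{as-convex} hold. Suppose that a norm $\|\cdot\|_*$ and numbers $M\ge1$ and $\lambda\in(0,\beta]$ satisfy, for all $p,v\in\bR^d$,
\[
|v|_\infty\le\|v\|_*\le M|v|_\infty\,,\qquad\|(I-\beta^{-1}\nabla^2V(p))v\|_*\le(1-\lambda/\beta)\|v\|_*\,.
\]
Then $\Winf(\pi_h,\pi)\le4M(\beta/\lambda)\,h\sqrt{\beta\log(2d)}$ for all $0<h\le1/\beta$.
\end{proposition}

\begin{proposition}\label{prop-lower}
Given $0<\alpha<\beta$, there are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $A\in\bR^{d\times d}$ be symmetric with $(\alpha+\varepsilon)I\preceq A\preceq(\beta-\varepsilon)I$. Then there are $\varepsilon_1,\dots,\varepsilon_d\in[-\varepsilon,\varepsilon]$ such that $V(p)=\frac12\langle p,Ap\rangle+\sum_j\varepsilon_j\sin p^{(j)}$ satisfies
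\[
\mb(V,h)\ge c\,\varepsilon h\,\frac{|A^{-1}|_\infty}{\log(2d)}\qquad\text{for all }0<h\le1/\beta\,.
\]
\end{proposition}

Thus, although every Gaussian has delocalized bias, a small coordinatewise perturbation destroys this property whenever the covariance has a polynomially large absolute row sum.

\begin{proof}[Sketch of proof of Theorem \ref{thm-main}]
For (i), weight the sites by a regularization of $|x|^{2\theta-n}$, where $0<\theta<n/2$. In the weighted $\ell^2$ space, $\Pi$ is an oblique projection. We show that $\|\Pi-\Pi^*\|$ is at most
\begin{equation}\label{eq-t}
t(\theta)=\frac{\sqrt{n-1}\,(n-2\theta)}{\theta(n-\theta)}
\end{equation}
plus a small lattice error. A $2\times2$ comparison argument then gives a common contracting norm for all admissible Hessians as soon as $t(\theta)<2/(K-K^{-1})$. By \eqref{eq-gamma}, this condition is $\theta>n\gamma$. Maximizing over translates of the weight, we can apply Proposition \ref{prop-upper} with $M\approx L^\theta$.

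For (ii), take $\theta$ slightly below $n\gamma$. We construct a lattice gradient field and a lattice divergence-free field, both of size $\jb{x}^{-\theta}$, that are related by an admissible permittivity on $|x|\le L/10$. This yields $A=D+J\Pi$, with $D$ block diagonal, such that $|A^{-1}|_\infty\gtrsim L^\theta$ up to logarithms. Proposition \ref{prop-lower} finishes the argument. Part (iii) uses one row of the same fields. The details are in Appendices \ref{app-upper} and \ref{app-lower}.
\end{proof}

\subsection{Examples of dipolar models}\label{sec-examples}
\begin{example}
Take $a=1$ and $b=J=7$, so that $\beta/\alpha=14$ and $K=2$. In the plane the worst-case bias is $h\,d^{1/4}$ up to logarithms. In three dimensions, $\gamma\approx0.241$ and $\gamma'\approx0.211$.
\end{example}

\begin{example}
Fix $a<b$ and let $J\downarrow0$. Then $\gamma\sim\frac{\sqrt{n-1}}{2n}J(a^{-1}-b^{-1})$, and for $n=3$ we have $\gamma'/\gamma\to2\sqrt2/3\approx0.94$. No positive coupling is weak enough to ensure delocalization.
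\end{example}

\begin{remark}
A target satisfying Assumption \ref{as-dipolar} is the Gaussian with precision $\frac a2I+J\Pi$ multiplied by a product of strongly log-concave densities on blocks of size $Nn$. Each factor has delocalized bias by \cite{CCNW}, while Theorem \ref{thm-main} shows that their product need not. In our examples the Hessian is even within $1/\log L$ of a constant matrix. This is consistent with the first-order result \cite[Proposition 3.2]{CCNW}, which requires the Laplacian of the perturbation to have bounded variance.
\end{remark}

\section{Discussions and Generalization to Power-Law Interactions}\label{sec-power}
We now discard the electrostatic structure and keep only a bound on the size of the interactions, which need not be quadratic or pairwise. Let $p_x\in\bR^m$ for $x\in\Lambda$, so that $d=mL^n$.

\begin{assumption}\label{as-power}
For all $p$ and all $x\ne y$, the $(x,y)$ block of $\nabla^2V(p)$ has operator norm at most $J\dist(x,y)^{-\nu}$.
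\end{assumption}

\begin{theorem}\label{thm-power}
Fix $n,m\ge1$, $0<\alpha<\beta$, $J>0$ and $\nu\ge0$. Let $\mathcal W(h)$ be the supremum of $\Winf(\pi_h,\pi)$ over all $V$ satisfying Assumptions \ref{as-convex} and \ref{as-power}. For all sufficiently large $L$ and all $0<h\le1/\beta$:
\begin{enumerate}
\item[(i)] if $\nu>n$, then $\mathcal W(h)\asymp h\sqrt{\log d}$;
\item[(ii)] if $\nu=n$, then $h\,d^{c}\lesssim\mathcal W(h)\lesssim h\,d^{1/2-c}$ for some $c>0$;
\item[(iii)] if $\nu<n$, then $h\sqrt d\,(\log d)^{-C}\lesssim\mathcal W(h)\lesssim h\sqrt d$ for some $C<\infty$.
\end{enumerate}
The lower bounds in {\rm(ii)} and {\rm(iii)} hold for $\mb(V,h)$, with $V$ independent of $h$.
\end{theorem}

The proof is in Appendix \ref{app-power}. Part (i) needs no smallness of $J$ and no third derivatives. It is a dynamical counterpart of Jaffard's theorem that off-diagonal decay of order $\nu>n$ is preserved by matrix inversion \cite{Jaffard}. In part (iii), $O(\log\log d)$ nested shells suffice to carry an error from the whole lattice to one site, and each shell costs a constant factor. Since dipolar models belong to case (ii), Theorem \ref{thm-main} shows that the exponent in that case can come arbitrarily close to $1/2$.

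Spatial inhomogeneity is essential for these lower bounds. If $V$ is translation invariant, all one-site marginals have the same bias. The subadditivity argument of \cite{LZ} and \eqref{eq-PW} then bound this bias by $L^{-n/2}W_2(\pi_h,\pi)\lesssim h$. Our results concern the worst inhomogeneous medium and do not predict a large bias in a uniform one.

\section{Conclusions}\label{sec-conc}
At fixed condition number, power-law decay guarantees delocalization of bias exactly when it is summable. Dipolar interactions just miss this condition, and in the worst case the step size must shrink like a power of $d$ set by the dielectric contrast. We determined this power in the plane, and in three dimensions for $N\ge3$.

For one or two species in three dimensions, we only locate the power in $[\gamma',\gamma]$. We have not optimized the logarithmic factors. It would also be useful to know the bias for a typical random medium.

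\appendix

\section{Proofs of the Coupling Estimates}\label{app-coupling}
Drive \eqref{eq-LD} and \eqref{eq-ULA} by the same Brownian motion, with $X_0=Y_0\sim\pi$. Set
\[
\delta_k=X_k-Y_{kh}\,,\qquad\mathcal I_k(f)=\int_{kh}^{(k+1)h}\big(f(Y_t)-f(Y_{kh})\big)\,\rd t\,.
\]
The law of $X_k$ converges to $\pi_h$ in $W_2$, and
\begin{equation}\label{eq-delta}
\delta_{k+1}=\delta_k-h\big(\nabla V(X_k)-\nabla V(Y_{kh})\big)+\mathcal I_k(\nabla V)\,,\qquad\delta_0=0\,.
\end{equation}

\subsection{Cancellation of local errors}
That stationary local errors cancel without any assumption on third derivatives is the idea behind \eqref{eq-PW}. We need a sub-Gaussian version, which we derive from the forward-backward martingale decomposition of Lyons and Zheng \cite{LyZ}.

\begin{lemma}\label{lem-LZ}
Let $f_0,\dots,f_{k-1}\in C^1(\bR^d)$ satisfy $|\nabla f_i|_2\le\ell_i$. Then $\sum_{i<k}\mathcal I_i(f_i)$ is centered and sub-Gaussian with variance proxy $h^3\sum_i\ell_i^2$.
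\end{lemma}
\begin{proof}
Put $T=kh$. By reversibility, $\widehat Y_t=Y_{T-t}$ solves \eqref{eq-LD} on $[0,T]$ for a Brownian motion $\widehat B$. For $f\in C^2$ and $s<t$, apply It\^o's formula to $f(Y)$ on $[s,t]$ and to $f(\widehat Y)$ on $[T-t,T-s]$. The drift terms are equal, so subtraction gives
\[
f(Y_t)-f(Y_s)=\frac1{\sqrt2}\int_s^t\nabla f(Y_r)\cdot\rd B_r-\frac1{\sqrt2}\int_{T-t}^{T-s}\nabla f(\widehat Y_r)\cdot\rd\widehat B_r\,.
\]
By mollification this holds for $f\in C^1$ with bounded gradient. Integrating in $t$, we get $\sum_i\mathcal I_i(f_i)=\frac12(\mathcal M-\widehat{\mathcal M})$, where
\[
\mathcal M=\sqrt2\sum_i\int_{ih}^{(i+1)h}((i+1)h-r)\,\nabla f_i(Y_r)\cdot\rd B_r
\]
and $\widehat{\mathcal M}$ is the corresponding integral against $\widehat B$. Each is the terminal value of a continuous martingale with quadratic variation at most $v=\frac23h^3\sum_i\ell_i^2$. By Cauchy--Schwarz, for all $u\in\bR$,
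\[
\bE e^{u(\mathcal M-\widehat{\mathcal M})/2}\le\big(\bE e^{u\mathcal M}\,\bE e^{-u\widehat{\mathcal M}}\big)^{1/2}\le e^{u^2v/2}\,.\qedhere
\]
\end{proof}

\subsection{From a contracting norm to a bias bound}
\begin{proof}[Proof of Proposition \ref{prop-upper}]
As in \cite{CPW}, we subtract the solution of an auxiliary linear recursion. Let $Z_0=0$ and $Z_{k+1}=(1-h\beta)Z_k+\mathcal I_k(\nabla V)$. Apply Lemma \ref{lem-LZ} with $f_i=(1-h\beta)^{k-1-i}\partial_jV$. Each coordinate of $Z_k$ is then sub-Gaussian with variance proxy $h^3\beta^2/(h\beta)=\beta h^2$. A vector in $\bR^d$ whose coordinates are centered with variance proxy $v$ has expected squared $\ell^\infty$ norm at most $4v\log(2d)$ \cite[Lemma B.1]{CCNW}. Hence
\[
(\bE|Z_k|_\infty^2)^{1/2}\le z:=2h\sqrt{\beta\log(2d)}\,.
\]
Let $A_k=\int_0^1\nabla^2V(Y_{kh}+u\delta_k)\,\rd u$. By \eqref{eq-delta},
\[
\delta_{k+1}-Z_{k+1}=(I-hA_k)(\delta_k-Z_k)+h\beta(I-A_k/\beta)Z_k\,.
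\]
The hypothesis gives $\|I-A_k/\beta\|_*\le1-\lambda/\beta$. Since $I-hA_k=(1-h\beta)I+h\beta(I-A_k/\beta)$, it also gives $\|I-hA_k\|_*\le1-h\lambda$. By induction, $(\bE\|\delta_k-Z_k\|_*^2)^{1/2}\le Mz\beta/\lambda$. Therefore $(\bE|\delta_k|_\infty^2)^{1/2}\le2Mz\beta/\lambda$, and we let $k\to\infty$.
\end{proof}

\subsection{From a covariance row to a lower bound}
\begin{proof}[Proof of Proposition \ref{prop-lower}]
Constants here depend only on $\alpha$ and $\beta$.

\textbf{Step 1: the perturbation.} Let $g$ be a row of $A^{-1}$ with $\sum_j|g_j|=|A^{-1}|_\infty$, say row $o$. Order its entries as $|g|_{(1)}\ge|g|_{(2)}\ge\cdots$ and choose $s$ to maximize $s|g|_{(s)}$. Put $\tau=|g|_{(s)}$, and let $S$ index the $s$ largest entries. Since $|g|_{(i)}\le s\tau/i$,
\begin{equation}\label{eq-weak}
s\tau\ge|A^{-1}|_\infty/(1+\log d)\,.
\end{equation}
Set $\varepsilon_j=\varepsilon\tau/g_j$ for $j\in S$ and $\varepsilon_j=0$ otherwise. Then $V$ satisfies Assumption \ref{as-convex}, and $\nabla V(p)=Ap+\phi(p)$ with $\phi(p)^{(j)}=\varepsilon_j\cos p^{(j)}$. We have $\bE_\pi\nabla V=0$ by integration by parts, and $\bE_{\pi_h}\nabla V=0$ by stationarity in \eqref{eq-ULA}. Consequently
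\begin{equation}\label{eq-mean}
\bE_{\pi_h}p^{(o)}-\bE_\pi p^{(o)}=\varepsilon\tau\,\Xi\,,\qquad\Xi:=\sum_{j\in S}\big(\bE_\pi\cos p^{(j)}-\bE_{\pi_h}\cos p^{(j)}\big)\,.
\end{equation}
It remains to prove that $\Xi\ge chs$.

\textbf{Step 2: the Gaussian value.} Mark with $\circ$ the objects associated with the potential $\frac12\langle p,Ap\rangle$. The laws $\pi^\circ$ and $\pi_h^\circ$ are centered Gaussians with covariances $A^{-1}$ and
\[
A^{-1}(I-hA/2)^{-1}=A^{-1}+\tfrac h2(I-hA/2)^{-1}\,.
\]
Each variance thus increases by at least $h/2$ and is at most $2/\alpha$. A centered Gaussian $\xi$ of variance $v$ has $\bE\cos\xi=e^{-v/2}$, so $\Xi^\circ\ge\frac14e^{-1/\alpha}hs$.

\textbf{Step 3: comparison of the two discretization errors.} Drive $X,Y,X^\circ,Y^\circ$ by one Brownian motion, with $X_0^\circ=Y_0^\circ\sim\pi^\circ$ independent of $Y_0$. Write $\|\cdot\|=(\bE|\cdot|_2^2)^{1/2}$ and $H=I-hA$, so that $|H|_2\le1-h\alpha$.

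By \eqref{eq-delta}, the $j$th coordinate of $\delta_k^\circ$ has the form treated in Lemma \ref{lem-LZ}, for the process $Y^\circ$ and the functions $f_i(p)=(H^{k-1-i}Ap)^{(j)}$. Hence
\begin{equation}\label{eq-d0}
\bE|\delta_k^{\circ(j)}|^2\le\beta^2h^2/\alpha\qquad\text{for all }j,k\,.
\end{equation}
The difference $\Delta_t=Y_t-Y_t^\circ$ solves $\dot\Delta_t=-A\Delta_t-\phi(Y_t)$, and $|\phi|_2\le\varepsilon\sqrt s$. Therefore
\begin{equation}\label{eq-Delta}
\limsup_{t\to\infty}\big(\|\Delta_t\|+\|\dot\Delta_t\|\big)\le C\varepsilon\sqrt s\,.
\end{equation}
The remainder $r_k=\delta_k-\delta_k^\circ$ is bounded in $L^2$ and satisfies $r_0=0$ and
\[
r_{k+1}=Hr_k-h\big(\phi(X_k)-\phi(Y_{kh})\big)+A\int_{kh}^{(k+1)h}(\Delta_t-\Delta_{kh})\,\rd t+\mathcal I_k(\phi)\,.
\]
Since $\phi$ involves only the coordinates in $S$, \eqref{eq-d0} bounds the norm of the second term by $h\varepsilon(\|r_k\|+Ch\sqrt s)$. By \eqref{eq-Delta}, the third term has norm at most $C\varepsilon h^2\sqrt s$ for large $k$. For the last term, Lemma \ref{lem-LZ} applied to each coordinate gives
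\[
\Big\|\sum_{i<k}H^{k-1-i}\mathcal I_i(\phi)\Big\|^2\le h^3\varepsilon^2\sum_{i\ge0}\sum_{l=1}^d\sum_{j\in S}(H^i)_{lj}^2\le\frac{\varepsilon^2h^2s}{\alpha}\,.
\]
Solving the recursion, we find that $\bar r=\limsup_k\|r_k\|$ obeys $\bar r\le(\varepsilon/\alpha)\bar r+C\varepsilon h\sqrt s$. For $\varepsilon\le\alpha/2$ this gives $\bar r\le C\varepsilon h\sqrt s$.

\textbf{Step 4: conclusion.} The first two derivatives of the cosine are bounded by one, so
\[
\Big|\big(\cos X_k^{(j)}-\cos Y_{kh}^{(j)}\big)-\big(\cos X_k^{\circ(j)}-\cos Y_{kh}^{\circ(j)}\big)\Big|\le|r_k^{(j)}|+|\delta_k^{\circ(j)}|\,|\Delta_{kh}^{(j)}|\,.
\]
Sum over $j\in S$, take expectations and let $k\to\infty$. Cauchy--Schwarz and Step 3 give $|\Xi-\Xi^\circ|\le C\varepsilon hs$. If $\varepsilon_0$ is small, Step 2 now yields $\Xi\ge chs$. Together with \eqref{eq-weak} and \eqref{eq-mean}, this proves the proposition.
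\end{proof}

\section{Proof of the Upper Bound for Dipolar Interactions}\label{app-upper}
Fix a smooth function $\chi$ on $\bR^n$ that equals $1$ on $|\xi|\le1/2$ and $0$ on $|\xi|\ge1$. Let $\Pi_0$ be the orthogonal projection onto gradients in $L^2(\bR^n;\bR^n)$. It is $I/n$ plus the principal value convolution with
\[
\Gamma(z)=\frac{I-nzz^T/|z|^2}{|\mathbb S^{n-1}|\,|z|^n}\,.
\]
We also write $\Theta(x,y)=\max\{\jb x/\jb y,\jb y/\jb x\}$.

\subsection{Two kernel estimates}
\begin{lemma}\label{lem-kernel}
The convolution kernel of $\Pi$ satisfies $|\Pi(z)-\Gamma(z)|_2\lesssim|z|^{-n-1}+L^{-n}$ for $z\in\Lambda\setminus\{0\}$. In particular, $|\Pi(z)|_2\lesssim|z|^{-n}$.
\end{lemma}
\begin{proof}
At a nonzero torus frequency $\xi\in(-\pi,\pi]^n$, the symbol of $\Pi$ is $\mathsf m=\mathsf q\mathsf q^*/|\mathsf q|^2$, with $\mathsf q_j=e^{\mathrm i\xi_j}-1$. At $\xi=0$ it vanishes. The symbol of $\Pi_0$ is $\mathsf m_0=\xi\xi^T/|\xi|^2$. For $|\xi|\le1$, derivatives of order $l$ of $\mathsf m$ and $\mathsf m_0$ are $O(|\xi|^{-l})$, and those of $\mathsf m-\mathsf m_0$ are $O(|\xi|^{1-l})$.

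Let $\chi_{-1}=1-\chi$ and $\chi_j(\xi)=\chi(2^j\xi)-\chi(2^{j+1}\xi)$ for $j\ge0$. Let $g_j$ be the inverse Fourier transform of $\chi_j\mathsf m$ over $(-\pi,\pi]^n$, and $g_j^0$ that of $\chi_j\mathsf m_0$ over $\bR^n$. Integration by parts gives, for $z\in\bZ^n\setminus\{0\}$ and $j\ge-1$,
\[
|g_j(z)|+|g_j^0(z)|+2^j|g_j(z)-g_j^0(z)|\lesssim2^{-jn}(1+2^{-j}|z|)^{-n-2}\,.
\]
Put $j_*=\lceil\log_2L\rceil$. The sum $\sum_{j\le j_*}\chi_j$ vanishes at $0$ and equals $1$ at every other torus frequency. Poisson summation gives
\[
\Pi(z)=\sum_{j\le j_*}\sum_{y\in\bZ^n}g_j(z+Ly)\,,\qquad\text{while}\qquad\Gamma(z)=\sum_{j\ge-1}g_j^0(z)\,.
\]
The terms with $y\ne0$ in the first sum, and those with $j>j_*$ in the second, total $O(L^{-n})$. Finally, $\sum_j|g_j(z)-g_j^0(z)|\lesssim|z|^{-n-1}$.
\end{proof}

\begin{lemma}\label{lem-schur}
Let $n\ge1$, $n\le\nu<n+1$ and $0<\sigma<\nu-n/2$, with $\sigma\ne n/2$. The kernel
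\[
k_{\nu,\sigma}(x,y)=\mathbf 1_{x\ne y}\,\frac{\dist(x,y)^{1-\nu}\,\Theta(x,y)^\sigma}{\jb x+\jb y}
\]
has norm $O(R^{n-\nu})$ on $\ell^2(\Lambda)$, locally uniformly in $\sigma$.
\end{lemma}
\begin{proof}
By Schur's test it suffices to show that $\sum_yk_{\nu,\sigma}(x,y)\jb y^{-n/2}\lesssim R^{n-\nu}\jb x^{-n/2}$. We use $|\jb x-\jb y|\le\dist(x,y)\le\jb x+\jb y$ and split the sum in three.

The terms with $\jb y\ge2\jb x$ contribute at most $C\jb x^{-\sigma}\sum\jb y^{\sigma-\nu-n/2}\lesssim\jb x^{n/2-\nu}$. Those with $\jb x/2<\jb y<2\jb x$ contribute at most $C\jb x^{-1-n/2}\sum_{0<|z|\le3\jb x}|z|^{1-\nu}\lesssim\jb x^{n/2-\nu}$. The rest contribute at most $C\jb x^{\sigma-\nu}\sum_{|y|\le\jb x}\jb y^{-\sigma-n/2}$. This is $O(\jb x^{n/2-\nu})$ if $\sigma<n/2$, and $O(\jb x^{\sigma-\nu}R^{n/2-\sigma})$ if $\sigma>n/2$. Since $\jb x\ge R$, each of these bounds suffices.
\end{proof}

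\subsection{A weighted estimate in the continuum}
For the rest of this appendix, $n\in\{2,3\}$, $0<\theta<n/2$ and $\sigma=n/2-\theta$. Define
\begin{equation}\label{eq-omega}
\omega(\theta)=\frac{n-2\theta}{\sqrt{(n-2\theta+\theta^2)\big(n-2\theta+\frac{\theta^2}{n-1}\big)}}\,.
\end{equation}
Expanding the product shows that $\omega/\sqrt{1-\omega^2}$ equals the function $t(\theta)$ of \eqref{eq-t}. We write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2$ or $\ell^2$ with weight $w$.

\begin{lemma}\label{lem-angle}
Let $v\in C_c^\infty(\bR^n;\bR^n)$ and $v'\in C_c^\infty(\bR^n;\bR^n)$, and put $E=\Pi_0v$ and $F=(I-\Pi_0)v'$. For $w=|x|^{-2\sigma}$,
\[
|\langle E,F\rangle_w|\le\omega(\theta)\,\|E\|_w\|F\|_w\,.
\]
\end{lemma}
\begin{proof}
We have $E=\nabla u$ and $\operatorname{div}F=0$. All these functions are smooth, and $u/|x|$, $E$, $F$ and $|x|\nabla F$ are $O(|x|^{-n})$ at infinity. Let $(\mathsf Y_l)$ be a real orthonormal basis of the nonconstant spherical harmonics, with eigenvalues $\zeta_l\ge n-1$. Let $e_l(r)$ and $f_l(r)$ be the coefficients of $u/r$ and of the radial component of $F$ on the sphere of radius $r$. They are bounded near $0$. The radial component of $F$ has zero mean on each sphere.

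Let $F_T$ be the tangential component of $F$. Testing $\operatorname{div}F=0$ against $\mathsf Y_l$ gives
\[
\int_{\mathbb S^{n-1}}F_T\cdot\nabla_{\mathbb S}\mathsf Y_l=rf_l'+(n-1)f_l\,.
\]
The fields $\zeta_l^{-1/2}\nabla_{\mathbb S}\mathsf Y_l$ are orthonormal. With norms taken in $L^2(r^{2\theta-1}\rd r)$, Bessel's inequality gives
\[
\|E\|_w^2\ge\sum_l\big(\|re_l'+e_l\|^2+\zeta_l\|e_l\|^2\big)\,,\qquad\|F\|_w^2\ge\sum_l\Big(\|f_l\|^2+\frac{\|rf_l'+(n-1)f_l\|^2}{\zeta_l}\Big)\,.
\]
In this space integration by parts gives $\langle rf',f\rangle=-\theta\|f\|^2$. Hence $\|rf'+jf\|\ge|j-\theta|\,\|f\|$ for every real $j$, and
\[
\|E\|_w^2\ge\sum_l\big((1-\theta)^2+\zeta_l\big)\|e_l\|^2\,,\qquad\|F\|_w^2\ge\sum_l\Big(1+\frac{(n-1-\theta)^2}{\zeta_l}\Big)\|f_l\|^2\,.
\]
The product of the two coefficients increases with $\zeta_l$ when $\zeta_l\ge|(1-\theta)(n-1-\theta)|$. For $n\in\{2,3\}$ this range contains $[n-1,\infty)$. The product is thus at least its value at $\zeta_l=n-1$, which is $(2\sigma/\omega(\theta))^2$. On the other hand,
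\[
\langle E,F\rangle_w=-\int u\,\nabla w\cdot F=2\sigma\sum_l\langle e_l,f_l\rangle\,.
\]
Here the boundary term on $|x|=r$ is $O(r^{2\theta})$ as $r\to0$, because $F$ has zero flux. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

We will use an elementary fact about a bounded idempotent $P$ on a Hilbert space. Relative to the decomposition $\operatorname{Ran}P\oplus(\operatorname{Ran}P)^\perp$,
\begin{equation}\label{eq-block}
P=\begin{pmatrix}I&T\\0&0\end{pmatrix}\,,\qquad\|P-P^*\|=\|T\|\,.
\end{equation}
If $|\langle E,F\rangle|\le\omega\|E\|\|F\|$ for all $E\in\operatorname{Ran}P$ and $F\in\ker P$, then $\|T\|\le\omega/\sqrt{1-\omega^2}$. To see this, take $E=(Ty,0)$ and $F=(-Ty,y)$.

\subsection{Transfer to the torus}
Fix a smooth radial probability density $\varphi$ supported in the unit ball, and let $\varphi_R=R^{-n}\varphi(\cdot/R)$. From now on the weight is
\[
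w=1+w_0\,,\qquad w_0=R^{-1}L^{2\sigma}\,\big(|\cdot|^{-2\sigma}*\varphi_R\big)\,.
\]
The smoothing will control the lattice error, and the added constant will control the error from periodicity. Constants are uniform for $\theta$ in compact subsets of $(0,n/2)$. By scaling, and since $2\sigma<n$,
\begin{equation}\label{eq-w}
w_0(x)\asymp R^{-1}L^{2\sigma}\jb x^{-2\sigma}\,,\qquad|\nabla w_0(x)|\lesssim\frac{w_0(x)}{\jb x}\,,\qquad L^{-n}\sum_{x\in\Lambda}w_0(x)\lesssim\frac1R\,.
\end{equation}

\begin{proposition}\label{prop-transfer}
For $C\le R\le L$, the operator $\Pi$ and its adjoint in $\ell^2(\Lambda,w)$ satisfy $\|\Pi-\Pi^*\|_w\le t(\theta)+CR^{-1/2}$.
\end{proposition}
\begin{proof}
We may take $N=1$. The inequality of Lemma \ref{lem-angle} holds for every translate of $|x|^{-2\sigma}$, and trivially for a constant weight. By Cauchy--Schwarz it holds for positive mixtures of these weights, hence for $w$. As $w$ is bounded above and below, it extends by density to the whole range and kernel of $\Pi_0$. By \eqref{eq-block}, the operator $w^{1/2}\Pi_0w^{-1/2}-w^{-1/2}\Pi_0w^{1/2}$ has norm at most $t(\theta)$ on unweighted $L^2$. Its kernel is $\Gamma(x-y)\Phi(x,y)$, where
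\[
\Phi(x,y)=\sqrt{w(x)/w(y)}-\sqrt{w(y)/w(x)}\,.
\]
Likewise, $\|\Pi-\Pi^*\|_w$ is the unweighted norm of the lattice kernel $\Pi(x-y)\Phi(x,y)$. From \eqref{eq-w} we have $|\nabla\log w(x)|\lesssim1/\jb x$ and $w(x)/w(y)\lesssim\Theta^{2\sigma}$. Together with $w\ge1$, this gives
\begin{equation}\label{eq-Phi}
|\Phi|\lesssim\frac{\Theta^\sigma|x-y|}{\jb x+\jb y}\,,\qquad|\nabla\Phi|\lesssim\frac{\Theta^\sigma}{\min\{\jb x,\jb y\}}\,,\qquad\Phi^2\le w_0(x)+w_0(y)\,.
\end{equation}

Let $Q$ be the union of the unit cubes centered at the points of $\Lambda$. For $x',y'\in Q$, let $x,y$ be the centers of their cubes. The lattice kernel has the same norm as the kernel $\mathcal K_1(x',y')=\Pi(x-y)\Phi(x,y)$ on $L^2(Q)$. Put $\mathcal K_0(x',y')=\Gamma(x'-y')\Phi(x',y')$. It suffices to prove that $\mathcal K_1-\mathcal K_0$ has norm $O(R^{-1/2})$ on $L^2(Q)$.

By \eqref{eq-w} and \eqref{eq-Phi}, the kernel
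\[
\mathcal E(x',y')=L^{-n}\big(|\Phi(x,y)|+|\Phi(x',y')|\big)
\]
has Hilbert--Schmidt norm $O(R^{-1/2})$. We split the pairs $(x,y)$ into three classes, taking the difference $x-y$ in $\bZ^n$.

\textbf{Class 1: $|x-y|\le\sqrt R$.} By \eqref{eq-Phi}, $|\mathcal K_0|\lesssim R^{-1}|x'-y'|^{1-n}$ and $|\mathcal K_1|\lesssim R^{-1}|x-y|^{1-n}\mathbf 1_{x\ne y}$. The row and column integrals of both kernels over this class are $O(R^{-1/2})$.

\textbf{Class 2: $|x-y|>\sqrt R$ and $x-y\in\Lambda$.} Here $\dist(x,y)=|x-y|$. Lemma \ref{lem-kernel}, the bound $|\nabla\Gamma(z)|\lesssim|z|^{-n-1}$ and \eqref{eq-Phi} give
\[
|\mathcal K_1-\mathcal K_0|\lesssim\frac{|\Phi(x,y)|}{|x-y|^{n+1}}+\frac{\Theta^\sigma}{|x-y|^n\min\{\jb x,\jb y\}}+\mathcal E\lesssim\Big(\frac1{|x-y|}+\frac1R\Big)k_{n,\sigma}(x,y)+\mathcal E\,.
\]
The last step uses $\jb x+\jb y\le2\min\{\jb x,\jb y\}+|x-y|$. By Lemma \ref{lem-schur}, this class contributes $O(R^{-1/2})$.

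\textbf{Class 3: $x-y\notin\Lambda$.} Now $|x-y|\ge L/2$, so $|\mathcal K_0|\lesssim\mathcal E$. Also $|\mathcal K_1|\lesssim\mathcal E$ unless $\dist(x,y)\le L/8$. In that case $|x|+|y|\ge L/2$ and $\big||x|-|y|\big|\le\dist(x,y)\le L/8$, so $|x|,|y|\ge3L/16$. At such radii the radial function $w$ has derivative $O(1/(RL))$. Hence $|\mathcal K_1|\lesssim(RL)^{-1}\dist(x,y)^{1-n}$, and this kernel has row and column sums $O(1/R)$.
\end{proof}

\subsection{A one-step contraction}
Let $\bar a=(a+b)/2$ and $\mu=(b-a)/2$. For $t>0$, let $\mu_t$ be the smallest singular value of
\[
G=\begin{pmatrix}\bar a+J&-Jt\\0&\bar a\end{pmatrix}\,.
\]
Computing $\det(G^TG-s^2I)$ shows that $\mu_t$ is the unique $s\in(0,\bar a)$ with
\begin{equation}\label{eq-sv}
t=\frac{\sqrt{(\bar a^2-s^2)((\bar a+J)^2-s^2)}}{Js}\,.
\end{equation}
The right side has strictly negative derivative in $s$. By \eqref{eq-K}, \eqref{eq-gamma} and \eqref{eq-t}, its value at $s=\mu$ is
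\begin{equation}\label{eq-tstar}
\frac{2\sqrt{ab(a+J)(b+J)}}{J(b-a)}=\frac2{K-K^{-1}}=t(n\gamma)\,.
\end{equation}
The next lemma uses a diagonal Lyapunov function, a standard device for positive linear systems \cite{TL}.

\begin{lemma}\label{lem-lyap}
Let $P$ be a bounded idempotent on a real Hilbert space, with $\|P-P^*\|\le t$. Decompose $v=(v_1,v_2)$ as in \eqref{eq-block}, and set
\[
\|v\|_\diamond^2=\frac{\mu_t}{\bar a+J}\|v_1\|^2+\frac{\bar a}{\mu_t}\|v_2\|^2\,.
\]
If $\|D-\bar aI\|\le\mu$ and $0<h\le1/(\bar a+J)$, then
\[
\|(I-h(D+JP))v\|_\diamond^2\le\|v\|_\diamond^2-h(\mu_t-\mu^2/\mu_t)\|v\|^2\,.
\]
\end{lemma}
\begin{proof}
Let $z,z^+,y\in\bR^2$ list the norms of the two components of $v$, of $(I-h(D+JP))v$ and of $(\bar aI-D)v$, respectively. Then $|y|_2\le\mu|z|_2$. By \eqref{eq-block} we have $z^+\le(I-hG)z+hy$ entrywise, and $I-hG$ has nonnegative entries.

The matrix $G^{-1}$ is nonnegative and $G^{-T}G^{-1}$ is strictly positive. By the Perron--Frobenius theorem there are strictly positive vectors $\xi,\eta$ with $G\eta=\mu_t\xi$ and $G^T\xi=\mu_t\eta$. These equations give $\xi_1/\eta_1=\mu_t/(\bar a+J)$ and $\xi_2/\eta_2=\bar a/\mu_t$. Since $(I-hG)\eta+h\mu_t\xi=\eta$, Cauchy--Schwarz yields
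\[
(z_i^+)^2\le\eta_i\Big(\sum_j(I-hG)_{ij}\frac{z_j^2}{\eta_j}+\frac{hy_i^2}{\mu_t\xi_i}\Big)\,.
\]
Multiply by $\xi_i/\eta_i$, sum over $i$ and use $G^T\xi=\mu_t\eta$. The result is
\[
\sum_i\frac{\xi_i}{\eta_i}(z_i^+)^2\le\sum_j\frac{\xi_j}{\eta_j}z_j^2-h\mu_t|z|_2^2+\frac h{\mu_t}|y|_2^2\,,
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Take $\theta=n\gamma+1/\log L$ and $R=C_1(\log L)^2$. The function $t(\theta)$ has strictly negative derivative. If $C_1$ is large, Proposition \ref{prop-transfer} therefore gives
\[
\|\Pi-\Pi^*\|_w\le t:=t(n\gamma)-c/\log L\,.
\]
By \eqref{eq-sv} and \eqref{eq-tstar}, $\mu_t-\mu\asymp1/\log L$.

Every Hessian of $V$ is $D+J\Pi$, where $D$ is block diagonal with symmetric blocks of spectrum in $[a,b]$. The weight is a scalar on each block, so $\|D-\bar aI\|_w\le\mu$. Lemma \ref{lem-lyap} provides a norm $\|\cdot\|_\diamond\asymp\|\cdot\|_w$ in which all the operators $I-\beta^{-1}(D+J\Pi)$ have norm at most $1-c/\log L$. This family of operators is invariant under translations of $\Lambda$. The same bound therefore holds in the norm
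\[
\|v\|_*=C_2\,w(0)^{-1/2}\max_{z\in\Lambda}\|v(\cdot+z)\|_\diamond\,.
\]
For a large constant $C_2$ we have $|v|_\infty\le\|v\|_*$. By \eqref{eq-w} and $\sigma<3/2$, we also have $\|v\|_*\le M|v|_\infty$ with
\[
M\lesssim\big(L^n/w(0)\big)^{1/2}\lesssim L^\theta R^{1/2+\sigma}\lesssim d^\gamma(\log d)^4\,.
\]
Proposition \ref{prop-upper}, with $\lambda\asymp1/\log L$, completes the proof.
\end{proof}

\section{Proof of the Lower Bounds for Dipolar Interactions}\label{app-lower}
In this appendix, matrices in $\bR^{N\times n}$ are treated as vectors, with the Frobenius norm and inner product.

\subsection{The radial profiles}
For a unit vector $e\in\bR^n$ and $0\le\vartheta\le\theta$, define
\[
E_\vartheta=I-\vartheta\,ee^T\,,\qquad F_\vartheta=I-\frac{\vartheta}{n-1}(I-ee^T)\,.
\]
In the \emph{matrix case} we keep these $n\times n$ matrices, take $0<\theta<n/2$, and define $\mathsf K(\theta)>1$ by $\mathsf K+\mathsf K^{-1}=2/\omega(\theta)$. Equivalently, $\mathsf K-\mathsf K^{-1}=2/t(\theta)$. In the \emph{one-row case} we keep only their first rows, take $0<\theta<1$, and set $\mathsf K(\theta)=\big((1-\theta)(1-\frac\theta{n-1})\big)^{-1/2}$. In both cases $\mathsf K'(\theta)>0$.

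\begin{lemma}\label{lem-sector}
In either case there is $\rho>0$, depending continuously on $\theta$, such that for all $e$ and all $\vartheta\in[0,\theta]$,
\begin{equation}\label{eq-sector}
|E_\vartheta|^2+\rho^2|F_\vartheta|^2\le\big(\mathsf K(\theta)+\mathsf K(\theta)^{-1}\big)\,\rho\,E_\vartheta\cdot F_\vartheta\,.
\end{equation}
\end{lemma}
\begin{proof}
In the one-row case, $F_\vartheta$ is the image of $E_\vartheta$ under a symmetric matrix with eigenvalues $1/(1-\vartheta)$ and $1-\vartheta/(n-1)$. These lie in the interval $[1-\frac\theta{n-1},\frac1{1-\theta}]$. Choose $\rho$ to scale this interval to $[\mathsf K^{-1},\mathsf K]$. Then \eqref{eq-sector} follows from the inequality $1+s^2\le(\mathsf K+\mathsf K^{-1})s$ for $s\in[\mathsf K^{-1},\mathsf K]$.

In the matrix case,
\[
E_\vartheta\cdot F_\vartheta=n-2\vartheta\,,\qquad|E_\vartheta|^2=n-2\vartheta+\vartheta^2\,,\qquad|F_\vartheta|^2=n-2\vartheta+\frac{\vartheta^2}{n-1}\,.
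\]
The left side of \eqref{eq-sector} is convex in $\vartheta$ and the right side is affine, so it suffices to check the endpoints. Take $\rho=|E_\theta|/|F_\theta|$. At $\vartheta=\theta$ there is equality by \eqref{eq-omega}. At $\vartheta=0$ the claim reads
\[
(E_\theta\cdot F_\theta)\big(|E_\theta|^2+|F_\theta|^2\big)\le2|E_\theta|^2|F_\theta|^2\,.
\]
This holds because $E_\theta\cdot F_\theta\le\min\{|E_\theta|^2,|F_\theta|^2\}$.
\end{proof}

\subsection{The focusing medium}
\begin{proof}[Proof of Theorem \ref{thm-main}(ii) and (iii)]
Use the matrix case if $n=3$ and $N\ge3$, and the one-row case otherwise. Unused rows of $\bR^{N\times n}$ are filled with zeros. Let $\theta_0$ solve $\mathsf K(\theta_0)=K$. Then $\theta_0=n\gamma$ in (ii) and $\theta_0=3\gamma'$ in (iii). Set
\[
R=\log L\,,\qquad\varepsilon=1/\log L\,,\qquad\theta=\theta_0-C_3/\log L\,,
\]
where $C_3$ is chosen below. All other constants are uniform for $\theta$ near $\theta_0$.

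\textbf{Step 1: lattice fields.} Let $\psi(x)=\jb x^{-\theta}\chi(4x/L)$, which vanishes for $|x|\ge L/4$. For each row $i$ in use, define on $\Lambda$
\[
E_{ij}=\nabla_j^+(\psi x_i)\,,\qquad F_{ij}=\frac1{n-1}\sum_{k=1}^n\nabla_k^-\big[\psi\,(x_k\mathbf 1_{i=j}-x_j\mathbf 1_{i=k})\big]\,.
\]
Clearly $\Pi E=E$. The bracket is antisymmetric in $(j,k)$, so $\sum_j\nabla_j^-F_{ij}=0$ and $\Pi F=0$.

For $|x|\le L/10$, replacing differences by derivatives changes these fields by $O(\jb x^{-\theta-1})$. Take $e=x/|x|$ (arbitrary at $x=0$) and $\vartheta=\theta|x|^2/\jb x^2$. Differentiation gives
\begin{equation}\label{eq-fields}
E(x)=\jb x^{-\theta}\big(E_\vartheta+O(1/R)\big)\,,\qquad F(x)=\jb x^{-\theta}\big(F_\vartheta+O(1/R)\big)\,.
\end{equation}
For $|x|>L/10$ we only need $|E(x)|+|F(x)|\lesssim L^{-\theta}$.

\textbf{Step 2: on-site matrices.} Define $g_\varepsilon,K_\varepsilon>0$ by
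\[
g_\varepsilon/K_\varepsilon=1+\frac J{b-\varepsilon}\,,\qquad g_\varepsilon K_\varepsilon=1+\frac J{a+\varepsilon}\,.
\]
Then $K_\varepsilon=K-O(\varepsilon)$. Since $|E_\vartheta|\ge c$, \eqref{eq-sector} gives $E_\vartheta\cdot F_\vartheta\ge c$. By \eqref{eq-fields}, the pair $E(x),F(x)$ therefore satisfies \eqref{eq-sector} with $\mathsf K(\theta)+\mathsf K(\theta)^{-1}$ increased by $O(1/R)$. Because $K>1$ and $\mathsf K'(\theta_0)>0$, a large choice of $C_3$ ensures that, for $|x|\le L/10$,
\[
|E(x)|^2+\rho^2|F(x)|^2\le(K_\varepsilon+K_\varepsilon^{-1})\,\rho\,E(x)\cdot F(x)\,.
\]
After completing the square, this reads
\[
\Big|\rho F(x)-\frac{K_\varepsilon+K_\varepsilon^{-1}}2E(x)\Big|\le\frac{K_\varepsilon-K_\varepsilon^{-1}}2|E(x)|\,.
\]
Any two vectors of equal length are related by a symmetric orthogonal map. Hence there is a symmetric operator $\Sigma_x$ on $\bR^{N\times n}$, with spectrum in $[K_\varepsilon^{-1},K_\varepsilon]$, such that $\Sigma_xE(x)=\rho F(x)$. Put
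\[
D_x=J(g_\varepsilon\Sigma_x-I)^{-1}\quad\text{for }|x|\le L/10\,,\qquad D_x=\bar aI\quad\text{otherwise}.
\]
Every $D_x$ has spectrum in $[a+\varepsilon,b-\varepsilon]$.

\textbf{Step 3: a large row of the covariance.} Let $A=D+J\Pi$ and $v=g_\varepsilon\rho F-E$, so that $\Pi v=-E$. For $|x|\le L/10$ we have $v_x=(g_\varepsilon\Sigma_x-I)E(x)$. Thus $D_xv_x=JE(x)$ and $(Av)_x=0$. At all other sites $|(Av)_x|\lesssim L^{-\theta}$. Moreover $|v_0|\ge(J/b)|E(0)|\gtrsim R^{-\theta}$. It follows that
\[
|A^{-1}|_\infty\ge\frac{|v|_\infty}{|Av|_\infty}\gtrsim(L/R)^\theta\gtrsim L^{\theta_0}(\log L)^{-3/2}\,.
\]

Finally, $(\alpha+\varepsilon)I\preceq A\preceq(\beta-\varepsilon)I$, so Proposition \ref{prop-lower} applies. The potential it provides has on-site Hessians within $\varepsilon$ of $D_x$, and therefore satisfies Assumption \ref{as-dipolar}. It has $\mb(V,h)\gtrsim hL^{\theta_0}(\log L)^{-7/2}$ for all $0<h\le1/\beta$. Since $L^n\asymp d$, both claims follow.
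\end{proof}

\section{Proofs for Power-Law Interactions}\label{app-power}
\begin{proof}[Proof of the upper bounds in Theorem \ref{thm-power}]
In case (iii) the bound is \eqref{eq-PW}. For the other cases let $w=\jb x^{-2\sigma}$, and let $A$ be a Hessian of $V$ or a translate of one. Then
\[
\|I-A/\beta\|_w\le1-\alpha/\beta+\beta^{-1}|w^{1/2}Aw^{-1/2}-A|_2\,.
\]
The matrix $w^{1/2}Aw^{-1/2}-A$ has zero diagonal blocks. Its other blocks have norm at most $J\dist(x,y)^{-\nu}(\Theta^\sigma-1)$. Also,
\begin{equation}\label{eq-Theta}
\Theta^\sigma-1\le\max\{1,\sigma\}\,\Theta^\sigma(1-\Theta^{-1})\le2\max\{1,\sigma\}\,\frac{\Theta^\sigma\dist(x,y)}{\jb x+\jb y}\,.
\end{equation}

If $\nu>n$, we may assume $\nu<n+1$, since decreasing $\nu$ enlarges the class. Take $\sigma=\nu/2$. By \eqref{eq-Theta} and Lemma \ref{lem-schur}, $|w^{1/2}Aw^{-1/2}-A|_2\lesssim R^{n-\nu}$. This is at most $\alpha/2$ if $R$ is a large constant.

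If $\nu=n$, take $R=1$ and $\sigma\le n/4$. Convexity in $\sigma$ gives $\Theta^\sigma-1\le(4\sigma/n)(\Theta^{n/4}-1)$. Applying \eqref{eq-Theta} and Lemma \ref{lem-schur} with exponent $n/4$, we get $|w^{1/2}Aw^{-1/2}-A|_2\lesssim\sigma$. This is at most $\alpha/2$ if $\sigma$ is a small constant.

In both cases Proposition \ref{prop-upper} applies to $\|v\|_*=R^\sigma\max_z\|v(\cdot+z)\|_w$, with $\lambda=\alpha/2$ and $M=R^\sigma(m\sum_xw(x))^{1/2}$. We have $M\lesssim1$ in the first case and $M\lesssim L^{n/2-\sigma}$ in the second.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-power}]
\textbf{Case (i).} For $V=\alpha|p|_2^2/2$, the law $\pi_h$ is the dilation of $\pi$ by the factor $(1-\alpha h/2)^{-1/2}\ge1+\alpha h/4$. The reverse triangle inequality gives
\[
\Winf(\pi_h,\pi)\ge\frac{\alpha h}4\big(\bE_\pi|p|_\infty^2\big)^{1/2}\gtrsim h\sqrt{\log d}\,.
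\]

In the other two cases we construct a symmetric matrix $T$ on $\Lambda$ with nonnegative entries, $|T|_2\lesssim1$, and $T_{xy}\lesssim\dist(x,y)^{-\nu}$ for $x\ne y$. Let $A=\frac{\alpha+\beta}2(I-\eta T)$ act on each of the $m$ components. If $\eta$ and $\varepsilon$ are small constants, Proposition \ref{prop-lower} applies and gives a potential satisfying Assumptions \ref{as-convex} and \ref{as-power}. It remains to bound from below a row sum of $(I-\eta T)^{-1}=\sum_k\eta^kT^k$. All terms in this series are nonnegative.

\textbf{Case (ii).} Let $T_{xy}=(1+|x|+|y|)^{-n}$. Schur's test with the function $(1+|x|)^{-n/2}$ gives $|T|_2\lesssim1$. Consider the shells $S_j=\{2^{j-1}<|x|\le2^j\}$ for $1\le j\le j_*=\lfloor\log_2(L/4)\rfloor$. If $|x|\le2^j$, then $\sum_{y\in S_j}T_{xy}\ge c$. Keeping only the paths from $0$ that visit shells in increasing order, we find that the row sum at $0$ is at least
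\[
\sum_k\binom{j_*}{k}(c\eta)^k=(1+c\eta)^{j_*}\,.
\]
This grows like a positive power of $d$.

\textbf{Case (iii).} We may assume $n/2<\nu<n$, since increasing $\nu$ shrinks the class. Put $q=2\nu/n-1\in(0,1)$, $r_0=L/4$ and $r_{j+1}=r_j^q$. Let $k$ be the first index with $r_k^{1-q}<2$. Then $k\lesssim\log\log L$ and $1\le r_k\lesssim1$. The shells $S_j=\{r_j\le|x|<2r_j\}$, $0\le j\le k$, are disjoint, and $|S_j|\asymp r_j^n$. With $u_j=|S_j|^{-1/2}\mathbf 1_{S_j}$, set
\[
T=\sum_{j<k}\big(u_ju_{j+1}^T+u_{j+1}u_j^T\big)\,.
\]
Then $|T|_2\le2$. For $x\in S_j$ and $y\in S_{j+1}$,
\[
T_{xy}\asymp(r_jr_{j+1})^{-n/2}=r_j^{-\nu}\lesssim\dist(x,y)^{-\nu}\,.
\]
For $x\in S_k$ we have $(T^k\mathbf 1_{S_0})(x)=(|S_0|/|S_k|)^{1/2}\gtrsim\sqrt d$. The row sum at $x$ is therefore at least $c\,\eta^k\sqrt d\ge c\sqrt d\,(\log d)^{-C}$.
\end{proof}

\end{document}
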